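# An Optimal Predictive Accuracy Bound for Averages of Unbounded Discriminants

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the error of classifiers that average unbounded discriminant functions. For every log-concave prior, in any dimension, the PAC-Bayes margin bound holds with the range of the discriminant replaced by its standard deviation under the prior. *Maximum Entropy discrimination* attains the corresponding fast rate with no logarithmic factor, and this rate is minimax optimal for each such prior. For arbitrary priors we determine the worst-case rate from the tails of the discriminant. Without log-concavity, exponential tails already make learning impossible.

## 1. Introduction

Langford, Seeger and Megiddo [13] showed that an average of hypotheses generalizes when it has a large margin $\theta$ and its weights have small relative entropy $K$ to a prior. Their main application was Maximum Entropy discrimination (MED) [9], which minimizes $K$ subject to margin constraints. Their theorem, however, needs bounded hypotheses, while MED averages log-likelihood ratios. They left open whether MED can be justified for unbounded discriminants.

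Later work covers special cases. There are margin bounds for Gaussian posteriors [14], for sub-Gaussian posteriors [1] and for Dirichlet posteriors [2]. Rademacher bounds for entropy-constrained averages assume bounded hypotheses or strong moment conditions [10, 16]. The analysis of MED networks in [21] assumes a bounded discriminant. For a Gaussian prior, hard-margin MED is the support vector machine, whose optimal high-probability margin bound was proved recently by Hanneke and Kontorovich [8].

The obstacle is real. Under a conjugate prior, a log-likelihood ratio typically has exponential tails. We show that with such tails a fixed entropy budget can fit any number of random labels at a fixed margin. No argument based only on tails can therefore explain MED.

The explanation is geometric. Conjugate priors are log-concave in the natural parameters. We prove that for *every* log-concave prior, MED has error

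$$O\left(\frac{K\sigma^2/\theta^2+\ln(e/\delta)}{m}\right)$$

on $m$ separable examples, where $\sigma\ge\theta$ bounds the prior standard deviation of the discriminant. We also prove a matching lower bound for each such prior of sufficiently high dimension. All log-concave priors thus learn at the Gaussian rate.

The central step replaces any posterior by one with the same predictions, at most twice the relative entropy, and covariance at most a constant times that of the prior. It uses the recent solution of Bourgain's slicing problem [7, 11].

The remaining sections contain:

1. The model and the earlier results we rely on.
2. The bounds for log-concave priors and for arbitrary priors.
3. Their proofs.
4. A toy example separating the two cases.
5. Consequences for specific learning methods.

## 2. The setting and relevant earlier results

### 2.1 The setting

A sample $S=\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, is drawn i.i.d. from an unknown distribution $D$ on $\mathcal X\times\{-1,1\}$. A *model* consists of a prior $P$ on a space $\mathcal H$ and a real-valued discriminant $L(x|h)$. A posterior $Q$ defines

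$$f_Q(x)=E_{h\sim Q}L(x|h),\qquad e_D(Q)=\Pr\nolimits_D[yf_Q(x)\le0].$$

An undefined average counts as an error. We assume measurability throughout, and $O(\cdot)$ hides only absolute constants.

Fix $\theta>0$ and a convex, nonincreasing, lower semicontinuous penalty $\phi:\mathbb R\to[0,\infty]$ with $\phi(\theta)=0$. The *MED posterior* $Q_S$ minimizes

$$\mathrm{KL}(Q\|P)+\sum_{i=1}^m\phi(y_if_Q(x_i))\tag{1}$$

over posteriors whose training margins are defined. Taking $\phi=\infty$ below $\theta$ gives hard margins. Finite penalties give the soft margins of [9].

By strict convexity, (1) has at most one minimizer of finite value. Statements about $Q_S$ apply whenever it exists.

A model is *log-concave* if $\mathcal H=\mathbb R^n$, the prior has a log-concave density, and each $L(x|\cdot)$ is affine. In such a model $Q_S$ exists whenever (1) is finite for some $Q$.

### 2.2 Quantities appearing in the bounds

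We measure the difficulty of a sample by the value of (1) when an extra margin $\theta$ is demanded:

$$\kappa(S)=\inf_Q\Big\{\mathrm{KL}(Q\|P)+\sum_i\phi(y_if_Q(x_i)-\theta)\Big\}.\tag{2}$$

For hard margins, this is the least relative entropy needed for margin $2\theta$. Let $s(S)$ be the number of training examples on which $Q_S$ has margin below $\theta/2$. For hard margins $s(S)=0$.

For log-concave models, the only other quantity needed is $\sigma(x)$, the standard deviation of $L(x|\cdot)$ under $P$.

For general models, let $\nu_x$ be the law of $|L(x|\cdot)|$ under $P$. For a law $\nu$ on $[0,\infty)$, let $N(\nu,K,\theta)$ be the least integer $N\ge1$ such that

$$E\Big|\frac1N\sum_{j=1}^N\varepsilon_jT_j\Big|\le\frac{\theta}{128}\quad\text{whenever }T_j\overset{\text{iid}}\sim\nu'\text{ and }\mathrm{KL}(\nu'\|\nu)\le K.\tag{3}$$

Here the $\varepsilon_j$ are independent uniform signs. The value is $\infty$ if no such $N$ exists. By Jensen's inequality the left side is nonincreasing in $N$.

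A set of inputs is *$(K,\theta)$-shattered* if every labeling of it is realized with margin at least $\theta$ by some $Q$ with $\mathrm{KL}(Q\|P)\le K$.

### 2.3 Earlier results

**Theorem 1 (Averaging bound [13])** *If $|L|\le1$, then with probability at least $1-\delta$, for all $Q$ and $\theta\in(0,1]$,*

$$e_D(Q)\le\Pr\nolimits_S[yf_Q(x)\le\theta]+O\left(\sqrt{\frac{\theta^{-2}\mathrm{KL}(Q\|P)\ln m+\ln(m/\delta)}m}\right).$$

Following [18], its proof approximates $f_Q$ by finitely many draws from $Q$ and applies a PAC-Bayes theorem. We use this version of the latter.

**Theorem 2 (PAC-Bayes [19])** *Fix a prior $P$ and a $\{0,1\}$-valued loss. With probability at least $1-\delta$, for all $Q$, the $Q$-averaged true and empirical losses satisfy $e\le\hat e+\sqrt{2\hat e\Gamma}+2\Gamma$, where $\Gamma=(\mathrm{KL}(Q\|P)+\ln\frac{m+1}\delta)/m$.*

Our geometric input is the slicing theorem, in its standard form for densities.

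**Theorem 3 (Slicing; Klartag and Lehec [11], using Guan [7])** *There is an absolute constant $C_0$ such that every log-concave density $q$ on $\mathbb R^j$ with covariance $A$ satisfies $\sup q\le C_0^j(\det A)^{-1/2}$.*

We also use the following facts.

* **(F1)** Log-concavity is preserved by marginals and convolutions. A log-concave law has a finite exponential moment.
* **(F2)** If a density is $e^{-w^\top Mw/2}$ times a log-concave function, with $M\succeq0$, then its covariance $C$ satisfies $MCM\preceq M$. This is the Brascamp–Lieb inequality [3] for the marginal on the range of $M$.
* **(F3)** If a convex body $Z\subset\mathbb R^n$ has $\mathrm{vol}(Z/10)\ge1$, then some coordinate projection of $Z$ contains at least $\mathrm{vol}(Z/10)$ unit cubes of the integer lattice [20].
* **(F4)** Given $j\ge2$ inputs, $\delta\le1/100$ and any learner, some labeling and some distribution on these inputs force error $\Omega(\min\{1,(j+\ln\delta^{-1})/m\})$ with probability at least $\delta$ [5].

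Finally, we use the entropy inequality $E_Qg\le\mathrm{KL}(Q\|P)+\ln E_Pe^g$ and an identity for mutual information. If $F$ takes finitely many values and $W$ has conditional law $R_F$, then

$$I(F;W)=E\,\mathrm{KL}(R_F\|P)-\mathrm{KL}(ER_F\|P)\tag{4}$$

for any $P$ that makes the first term finite.

## 3. An averaging bound for unbounded discriminants

We begin with the separable case, where the statement is shortest.

**Theorem 4 (Special case)** *Consider a log-concave model with $\sigma(x)\le\sigma$ for all $x$, and let $\theta\le\sigma$. Suppose some posterior with relative entropy at most $K$ has margin at least $2\theta$ almost surely. Then with probability at least $1-\delta$, hard-margin MED satisfies*

$$e_D(Q_S)=O\left(\frac{K\sigma^2/\theta^2+\ln(e/\delta)}m\right).$$

Sampling from $Q_S$ does not prove this. Even for a one-dimensional Laplace prior, $Q_S$ can have standard deviation of order $K\sigma$. For large $K$, the argument behind Theorem 1 then pays $K^3\sigma^2/\theta^2$, as well as a logarithm.

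**Theorem 5 (Main theorem)** *Let $P$ have a log-concave density on $\mathbb R^n$. Fix $\sigma,\theta>0$ and $\delta\in(0,1)$. Parts (a) and (b) hold for every log-concave model with prior $P$.*

*(a) (All posteriors.) Suppose $\sigma(x)\le\sigma$ for all $x$. With probability at least $1-\delta$, every $Q$ satisfies*

$$e_D(Q)\le\hat e+O\big(\sqrt{\hat e\Gamma}+\Gamma\big),\qquad\Gamma=\frac{(1+\sigma^2/\theta^2)\mathrm{KL}(Q\|P)\ln m+\ln(m/\delta)}m,\tag{5}$$

*where $\hat e=\Pr_S[yf_Q(x)\le\theta]$.*

*(b) (MED.) With probability at least $1-\delta$,*

$$e_D(Q_S)\le\Pr\nolimits_D[\sigma(x)>\sigma]+O\left(\frac{(1+\sigma^2/\theta^2)\kappa(S)+s(S)+\ln(e/\delta)}m\right).\tag{6}$$

*(c) (Lower bound.) There is an absolute $c>0$ such that, for $K>0$ and $\theta\le c\sigma$, some set of $\lfloor c\min\{n,K\sigma^2/\theta^2\}\rfloor$ affine discriminants with prior standard deviation $\sigma$ is $(K,\theta)$-shattered.*

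Theorem 4 is immediate from (b). The assumption in (a) is a normalization, since dividing $L(x|\cdot)$ by $\sigma(x)>0$ changes no prediction.

By (c) and (F4), Theorem 4 is optimal for each prior separately when the inputs range over all affine discriminants of standard deviation $\sigma$. This holds for $\theta\le c\sigma/2$ and $K\sigma^2/\theta^2$ between a constant and $n$. Beyond $n$, part (c) matches the known dimension bound for convex programs [4].

Without log-concavity, the factor $1+\sigma^2/\theta^2$ must be replaced by the quantity in (3).

**Theorem 6 (Arbitrary priors)** *Fix $K,\theta>0$ and an integer $N\ge1$. In any model, let $\mathcal X_0=\{x:N(\nu_x,K,\theta)\le N\}$.*

*(a) If $\mathcal X_0=\mathcal X$, then with probability at least $1-\delta$, (5) holds with $N$ in place of $1+\sigma^2/\theta^2$ for all $Q$ with $\mathrm{KL}(Q\|P)\le K$.*

*(b) With probability at least $1-\delta$, if $\kappa(S)<K$ then*

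$$e_D(Q_S)\le\Pr\nolimits_D[x\notin\mathcal X_0]+O\left(\frac{NK+s(S)+\ln(e/\delta)}m\right).$$

*(c) If $N<N(\nu,K,\theta)$, there is a model with $\nu_x=\nu$ for all $x$ in which $\lfloor NK/2\rfloor$ inputs are $(2K,\theta/128)$-shattered.*

The sources of the main ideas are as follows. The reduction of (b) to counting deletion sets, and the plan of counting them by an entropy argument, are due to Hanneke and Kontorovich [8]. They pay for each revealed coordinate with a drop in Hilbert-space variance. That is unavailable here, and we pay with mutual information at a sequence of scales. Gaussian tilts combined with (F2) are familiar from stochastic localization [6]. The volume estimates behind Theorem 5(c) are close to known ones for centroid bodies [12, 17], which are related to entropy balls in [15].

### 3.1 Proof of the main theorem

An affine change of variables lets us assume that $P$ has mean zero and identity covariance. Then $\sigma(x)$ is the length of the gradient of $L(x|\cdot)$.

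**Step 1: Concentrating a posterior.** The average $f_Q$ depends only on the mean of $Q$. Define

$$\psi(a)=\inf\{\mathrm{KL}(Q\|P):E_Qw=a\},\qquad\Lambda(u)=\ln E_Pe^{\langle u,w\rangle}.$$

Let $P_N$ be the law of the average of $N$ draws from $P$. Let $\Omega$ be the interior of the common support of $P$ and $P_N$. A law with finite relative entropy to $P_N$ has a mean, by (F1) and the entropy inequality. This mean lies in $\Omega$, because supporting hyperplanes have measure zero.

For $a\in\Omega$, the function $\Lambda(u)-\langle u,a\rangle$ is coercive and lower semicontinuous, so it has a minimizer $u$. The set $\{\Lambda<\infty\}$ is open, by (F1) applied to the tilted laws. The gradient therefore vanishes at $u$. This says that the log-concave law $dQ_a=e^{\langle u,w\rangle-\Lambda(u)}dP$ has mean $a$.

The average of $N$ draws from $Q_a$ has a law $Q_{a,N}$ with density $e^{N(\langle u,w\rangle-\Lambda(u))}$ relative to $P_N$. Hence every $R$ with mean $a$ satisfies

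$$\mathrm{KL}(R\|P_N)=\mathrm{KL}(R\|Q_{a,N})+N\psi(a).\tag{7}$$

Here the case $N=1$ identifies $\psi(a)=\langle u,a\rangle-\Lambda(u)=\mathrm{KL}(Q_a\|P)$. Thus $\psi$ is the Legendre transform of $\Lambda$, both being infinite outside $\Omega$. It is convex with compact sublevel sets, which also gives the existence of $Q_S$.

The first lemma says that a log-concave posterior can be wide in only a few directions. Put $b_0=25C_0\sqrt{2\pi e}$.

**Lemma 7** *Let $Q$ be log-concave with $\mathrm{KL}(Q\|P)\le K$, and let $b\ge b_0$. At most $b_0K/b$ eigenvalues of $\mathrm{Cov}(Q)$ are $b^2$ or larger.*

*Proof.* Suppose there are $j\ge1$ such eigenvalues. Let $p,q$ be the marginal densities of $P,Q$ on the span of their eigenvectors, so $\mathrm{KL}(q\|p)\le K$. Write $\mathrm{Ent}$ for differential entropy.

Theorem 3 gives $\mathrm{Ent}(q)\ge-\ln\sup q\ge j\ln(b/C_0)$. Since Gaussians maximize entropy, $\ln\sup p\ge-\mathrm{Ent}(p)\ge-\frac j2\ln(2\pi e)$. With $\rho=25b/b_0\ge25$, we get

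$$G:=\mathrm{Ent}(q)+\ln\sup p\ge j\ln\rho.$$

Write $p=(\sup p)e^{-V}$, where $V\ge0$ is convex and $V(w_0)=0$ for some $w_0$. Then $E_qV=\mathrm{KL}(q\|p)+G\le K+G$.

For $0<\lambda<1$ we have $V(w_0+\lambda(w-w_0))\le\lambda V(w)$, so $\int e^{-\lambda V}\le\lambda^{-j}/\sup p$. Gibbs' inequality $\mathrm{Ent}(q)\le\lambda E_qV+\ln\int e^{-\lambda V}$ now gives

$$\lambda K\ge(1-\lambda)G-j\ln(1/\lambda).$$

Take $\lambda=e^2/\rho$. The right side is at least $j(2-\lambda\ln\rho)\ge j$. Hence $j\le e^2K/\rho\le b_0K/b$. ∎

The second lemma narrows chosen directions at logarithmic cost, without moving the mean or widening the other directions.

**Lemma 8** *Let $R$ have a log-concave density with covariance $A$, and let $0\prec B\preceq A$. There is a log-concave $R^*$ with the same mean such that*

$$\mathrm{Cov}(R^*)\preceq B,\qquad\mathrm{KL}(R^*\|R)\le\tfrac12\ln\frac{\det A}{\det B}.$$

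*Proof.* Take the mean to be zero, and set

$$\Phi(z,B)=\inf\{\mathrm{KL}(R'\|R):E_{R'}w=z,\ E_{R'}ww^\top\preceq B\}.$$

This function is convex and nonincreasing in $B$. It is finite near $(0,B)$, as uniform laws on small balls show. It therefore has a subgradient $(u,-M/2)$ there, with $M\succeq0$.

The infimum defining $\Phi(0,B)$ is attained by some $R^*$. Indeed, the second-moment constraint gives tightness and convergence of means, and both relative entropy and second moments are weakly lower semicontinuous. Let $C=\mathrm{Cov}(R^*)\preceq B$.

Put $g(w)=\langle u,w\rangle-w^\top Mw/2$. For every $R'$ with finite second moments, the subgradient inequality gives

$$\mathrm{KL}(R'\|R)-E_{R'}g\ge\Phi(0,B)+\tfrac12\mathrm{tr}(MB).$$

At $R'=R^*$ the left side equals $\Phi(0,B)+\frac12\mathrm{tr}(MC)$. So $\mathrm{tr}(M(B-C))=0$, which forces $MB=MC$, and $R^*$ minimizes the left side. By the Gibbs variational principle, $dR^*\propto e^g\,dR$. In particular $R^*$ is log-concave.

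By (F2), $MBM=MCM\preceq M$. Thus $B^{1/2}MB^{1/2}$ dominates its own square, and so $M\preceq B^{-1}$. For $B'\succeq B$, the subgradient inequality yields

$$\Phi(0,B)\le\Phi(0,B')+\tfrac12\mathrm{tr}\big(B^{-1}(B'-B)\big).$$

This holds for every $B\succ0$. Sum it along finer and finer partitions of the segment $B_r=B+r(A-B)$, and use $\Phi(0,A)=0$:

$$\Phi(0,B)\le\tfrac12\int_0^1\mathrm{tr}\big(B_r^{-1}(A-B)\big)\,dr=\tfrac12\ln\frac{\det A}{\det B}.\qquad∎$$

**Lemma 9 (Concentrated posteriors)** *For $a\in\Omega$, an integer $N\ge1$ and $b\ge b_0$, there is a log-concave $R_a$ with mean $a$ such that*

$$\mathrm{Cov}(R_a)\preceq\frac{b^2}N\,\mathrm{Id},\qquad\mathrm{KL}(R_a\|P_N)\le\Big(N+\frac{b_0}b\Big)\psi(a).$$

*Proof.* Let $\beta_j^2$ be the eigenvalues of $\mathrm{Cov}(Q_a)$. Apply Lemma 8 to $Q_{a,N}$, replacing each eigenvalue $\beta_j^2/N$ by $\min(\beta_j,b)^2/N$. By Lemma 7, the relative entropy to $Q_{a,N}$ is at most

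$$\sum_{\beta_j>b}\ln\frac{\beta_j}b=\int_b^\infty\#\{j:\beta_j\ge v\}\frac{dv}v\le\frac{b_0\psi(a)}b.$$

Now apply (7). ∎

**Step 2: Proof of (a).** Let $\mathrm{KL}(Q\|P)<\infty$. Lemma 9 with $N=1$ and $b=b_0$ gives $R$ with $f_R=f_Q$ and $\mathrm{KL}(R\|P)\le2\,\mathrm{KL}(Q\|P)$. Under $R$, each discriminant has standard deviation at most $b_0\sigma$. So the average of $N=\lceil(64b_0\sigma/\theta)^2\rceil$ draws from $R$ estimates $f_Q(x)$ with mean absolute error at most $\theta/64$.

Let $g(x)$ be the median of $r$ independent such averages, where $r$ is the least odd integer with $r\ge\ln m$. By Markov's inequality,

$$\Pr[|g(x)-f_Q(x)|\ge\theta/2]\le2^r32^{-r/2}\le1/m.$$

The indicator loss of $\{yg(x)\le\theta/2\}$ therefore has averaged true value at least $e_D(Q)-1/m$, and averaged empirical value at most $\hat e+1/m$. Theorem 2, with prior $P^{\otimes rN}$ and posterior $R^{\otimes rN}$, gives (5).

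**Step 3: Counting deletions.** We state this step abstractly, since Theorem 6 also needs it.

Let $\mathcal C$ be a convex set and $\Psi:\mathcal C\to[0,\infty)$ a convex function. Let $t_i$, $i\in U$, be finitely many affine functions on $\mathcal C$, and let $U_0\subseteq U$. For a random $F\in\mathcal C$ with finitely many values, put

$$\mathrm{gap}(F)=E\Psi(F)-\Psi(EF).$$

We say that level $K$ has *sketches of size $d$* if the following holds. Whenever $\Psi(F)\le K$ surely and $\mathrm{gap}(F)\le\eta K$ with $0<\eta\le1$, there is a random vector $Y$, jointly distributed with $F$, such that

$$I(F;Y)\le d\,\eta^{1/3},\qquad\Pr\big[|Y_i-t_i(F)|\ge z\theta\ \big|\ F\big]\le(32z)^{-2}\quad(i\in U_0,\ z>0).\tag{8}$$

Call a $k$-element set $J\subseteq U_0$ *bad* if there are $a_J,g_J\in\mathcal C$ such that:

1. $a_J$ minimizes $\Psi(a)+\sum_{i\notin J}\phi(t_i(a))$.
2. $\Psi(g_J)+\sum_{i\notin J}\phi(t_i(g_J)-\theta)\le K$.
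3. $t_i(a_J)\le0$ for all $i\in J$, and $t_i(a_J)<\theta/2$ for at most $s$ indices outside $J$.

Conditions 1 and 2 imply that the minimum value is at most $K$. In particular $\Psi(a_J)\le K$.

**Lemma 10** *If level $K$ has sketches of size $d$, there are at most $\exp(6k+2s+72d)$ bad sets.*

*Proof.* Draw $J$ uniformly from the bad sets. We identify it by yes/no questions and bound the expected sum of their conditional entropies, which equals $H(J)$. At each point, probabilities are conditioned on the answers so far.

Call $i$ *open* if $0<\Pr[i\in J]<1$. Open indices lie in $U_0$. Define the deficit $\Delta_i=1-t_i(a_J)/\theta$, so that $\Delta_i\ge1$ for $i\in J$.

*Small deficits give a small gap.* We claim that

$$E[\Delta_i1_{i\in J}]\le\tau\text{ for all open }i\quad\Longrightarrow\quad\mathrm{gap}(a_J)\le\tau K.\tag{9}$$

Let $\bar a=Ea_J$ and $\Pi=E\sum_{i\notin J}\phi(t_i(a_J))<\infty$. If $i$ is not surely in $J$, then

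$$t_i(\bar a)+\tau\theta\ge E[t_i(a_J)+\theta\Delta_i1_{i\in J}].$$

The bracket equals $\theta$ when $i\in J$. Jensen's inequality therefore gives $\phi(t_i(\bar a)+\tau\theta)\le E[\phi(t_i(a_J))1_{i\notin J}]$.

For each possible $J$, the point $a'=(\bar a+\tau g_J)/(1+\tau)$ satisfies

$$t_i(a')=\frac{(t_i(\bar a)+\tau\theta)+\tau(t_i(g_J)-\theta)}{1+\tau}.$$

By convexity, its objective value in condition 1 is at most $\Psi(\bar a)+\Pi+\tau K$. Comparing with $a_J$ and averaging over $J$ gives $E\Psi(a_J)+\Pi\le\Psi(\bar a)+\Pi+\tau K$, which is (9).

*The questions.* For integers $r\ge0$, let $p_{i,r}=\Pr[2^r\le\Delta_i<2^{r+1}]$. Stage $\ell=1,2,\dots$ repeats the following rule.

* (A) If some open $i$ has $\Pr[\Delta_i>1/2]\ge1/64$, ask whether $i\in J$.
* (B) Otherwise, choose an open $i$ and an $r$ maximizing $3^rp_{i,r}$. If the maximum is at least $2^{-\ell}$, ask whether $2^r\le\Delta_i<2^{r+1}$. If it is smaller, end the stage.

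We stop when no index is open. Every question splits the remaining family nontrivially, and every open index has some $p_{i,r}>0$. So the process ends with $J$ identified.

At the end of stage $\ell$, every open $i$ has

$$E[\Delta_i1_{i\in J}]\le\sum_r2^{r+1}3^{-r}2^{-\ell}=6\cdot2^{-\ell}.$$

By (9), each stage $\ell$ therefore begins with gap at most $\eta_\ell K$, where $\eta_\ell=\min\{1,12\cdot2^{-\ell}\}$.

*Cost of the questions (A).* Each index is asked about at most once in this way, and at most $k+s$ indices have $\Delta_i>1/2$. The expected number of these questions is thus at most $64(k+s)$. At most $k$ are answered yes.

A question with yes-probability $p$ has entropy at most $p\ln64+1/63$. The total expected entropy is at most $k\ln64+\frac{64}{63}(k+s)\le6k+2s$.

*Cost of the questions (B).* Condition on the start of stage $\ell$. Take the sketch $Y$ of $F=a_J$ with $\eta=\eta_\ell$, conditionally independent of $J$ given $F$. Answers are functions of $J$, so the tail bound in (8) survives further conditioning on them.

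Consider a question (B) in this stage, about an event $G$ of probability $p=p_{i,r}$. Let $T$ be the event $1-Y_i/\theta\ge\frac342^r$, and put $\beta=\Pr[T]$. Applying (8) with $z=2^r/4$ gives

$$\Pr[T\mid G]\ge\tfrac{63}{64},\qquad\beta\le\Pr[\Delta_i>2^{r-1}]+\tfrac1{64}4^{-r}\le\tfrac1{32}.$$

The last inequality holds because no question (A) is available. By data processing,

$$I(1_G;Y)\ge p\big(\tfrac{63}{64}\ln\tfrac1\beta-\ln2\big)\ge\tfrac34\,p\ln\tfrac1\beta.\tag{10}$$

The entropy of the answer is at most $p\ln(e/p)$. We claim that $\ln(e/p)\le(\ell+1)\ln(1/\beta)$.

Since $3^rp\ge2^{-\ell}$, we have $\ln(e/p)\le1+r\ln3+\ell$. This proves the claim if $\beta\le4^{-r}/32$, which includes the case $r=0$.

Otherwise $r\ge1$, and the choice of $r$ gives $\Pr[\Delta_i>2^{r-1}]\le\sum_{r'\ge r-1}3^{r-r'}p=4.5p$. Hence $\beta\le4.5p+\beta/2$, so $\beta\le9p$. Then $\ln(e/p)\le\ln(9e/\beta)\le2\ln(1/\beta)$, and the claim holds again.

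By (10), the entropy of each question (B) is at most $\frac43(\ell+1)$ times its conditional mutual information with $Y$. By the chain rule, these mutual informations have expected sum over the stage at most $I(J;Y)\le d\eta_\ell^{1/3}$. The total over all stages is at most

$$\tfrac43\,d\sum_{\ell\ge1}(\ell+1)(12\cdot2^{-\ell})^{1/3}\le72d.$$

Thus $H(J)\le6k+2s+72d$. ∎

**Step 4: Proof of (b).** Let $U$ index $m+k$ examples. Take $\mathcal C=\Omega$, $\Psi=\psi$, $t_i(a)=y_iL(x_i|a)$ and $U_0=\{i:\sigma(x_i)\le\sigma\}$.

To construct a sketch, set $b=b_0\eta^{-1/3}$ and $N=\lceil(32b\sigma/\theta)^2\rceil$. Draw $W\sim R_F$ from Lemma 9 and let $Y_i=t_i(W)$. Chebyshev's inequality gives the tail bound in (8).

The mixture $ER_F$ has mean $EF$, so (7) gives $\mathrm{KL}(ER_F\|P_N)\ge N\psi(EF)$. By (4),

$$I(F;Y)\le N\,\mathrm{gap}(F)+\frac{b_0K}b\le\Big(2+\frac{1024\,b_0^2\sigma^2}{\theta^2}\Big)K\eta^{1/3}.$$

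So level $K$ has sketches of size $d=O(K(1+\sigma^2/\theta^2))$.

Let $\mathcal E$ be the event that $Q_S$ exists, $\kappa(S)<K$ and $s(S)\le s$. Put

$$e_0(S)=\Pr\nolimits_D[\sigma(x)\le\sigma,\ yf_{Q_S}(x)\le0].$$

Then $E[1_{\mathcal E}\,e_0(S)^k]$ is at most the probability that the last $k$ of $m+k$ i.i.d. examples form a bad set. By exchangeability and Lemma 10,

$$E[1_{\mathcal E}\,e_0(S)^k]\le\frac{e^{6k+2s+72d}}{\binom{m+k}k}\le e^{6k+2s+72d}\Big(\frac km\Big)^k.$$

Taking $k=\lceil2s+72d+\ln\delta^{-1}\rceil$, Markov's inequality gives

$$\Pr[\mathcal E\text{ and }e_0(S)>e^7k/m]\le\delta.\tag{11}$$

For each $j=1,2,\dots$, apply (11) with $K=j/(1+\sigma^2/\theta^2)$, $s=j$ and failure probability $\delta2^{-j}$. Taking the least $j$ exceeding $(1+\sigma^2/\theta^2)\kappa(S)+s(S)$ proves (6).

**Step 5: Proof of (c).** Rescale so that $\sigma=1$. Let $N=\lfloor(80eC_0\theta)^{-2}\rfloor$, which is at least $8$ if $c$ is small. Let $n'=\min\{n,\lfloor NK/2\rfloor\}$. If $n'=0$, the claim is empty for small $c$. Otherwise it suffices to shatter $\Omega(n')$ inputs.

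A posterior for the first $n'$ coordinates extends to $\mathbb R^n$ with the same relative entropy. We may therefore replace $P$ by its marginal and assume $n=n'$. The convex body

$$Z=\{a:N\psi(a)\le2n\}$$

then consists of means of posteriors with relative entropy at most $K$.

We first show that $Z$ is large. Let $X,X'$ be independent draws from $P_N$, with density $p$. For fixed $x'$ with $p(x')>0$, apply (7) to the law of $(X+x')/2$ and use log-concavity:

$$N\psi(x'/2)\le n\ln2-\mathrm{Ent}(p)-E\ln p\big(\tfrac{X+x'}2\big)\le n\ln2-\tfrac12\mathrm{Ent}(p)-\tfrac12\ln p(x').$$

Averaging gives $E[N\psi(X'/2)]\le n\ln2$, so $X'/2\in Z$ with probability at least $1/2$. By Theorem 3, the density of $X'/2$ is at most $(2C_0\sqrt N)^n$. Hence

$$\mathrm{vol}(Z)\ge(4C_0\sqrt N)^{-n}\ge(20e\theta)^n.$$

By (F3) applied to $Z/(2\theta)$, some projection $\pi Z$ onto $j$ coordinates contains at least $e^n$ cubes of the lattice $2\theta\mathbb Z^j$.

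Next we show that $j=\Omega(n)$. Choose one point of $Z$ above the center of each cube, and let $F$ be uniform on these points. Draw $W\sim R_F$ from Lemma 9, with $b=b_0$ and with $N'=\lfloor N/8\rfloor$ in place of $N$. Then

$$I(F;W)\le(N'+1)\frac{2n}N\le\frac n2,\qquad E|\pi F-\pi W|^2\le\frac{jb_0^2}{N'}.$$

Given $W$, the weights $\exp(-|z-\pi W|^2/(4\theta^2))$ sum to at most $3^j$ over the cube centers $z$. Gibbs' inequality gives

$$n\le H(F)=I(F;W)+H(F|W)\le\frac n2+j\Big(\ln3+\frac{b_0^2}{4\theta^2N'}\Big).$$

Since $\theta^2N'$ is bounded below by an absolute constant, $j=\Omega(n)$.

Finally, let $z$ be the center of one cube, and define $L(i|w)=w_i-z_i$ for the $j$ selected coordinates. Every vertex $z+\theta y$, $y\in\{-1,1\}^j$, lies in $\pi Z$. These inputs are therefore $(K,\theta)$-shattered. ∎

### 3.2 Proof of the theorem for arbitrary priors

Let $x\in\mathcal X_0$ and $\mathrm{KL}(Q\|P)\le K$. By data processing, (3) applies to the law of $|L(x|\cdot)|$ under $Q$. So $f_Q(x)$ is defined, and by symmetrization $N$ draws from $Q$ estimate it with mean absolute error at most $\theta/64$. Part (a) follows from Step 2 with $R=Q$.

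For (b), let $\mathcal C$ consist of the posteriors with finite relative entropy whose margins on $U$ are defined. Let $\Psi=\mathrm{KL}(\cdot\|P)$, $t_i(Q)=y_if_Q(x_i)$ and $U_0=\{i:x_i\in\mathcal X_0\}$. The posteriors playing the roles of $a_J$ and $g_J$ have relative entropy at most $K$, so their margins on $J\subseteq U_0$ are also defined.

Given a random posterior $F$ with $\Psi(F)\le K$, draw $3N$ hypotheses from it. Let $Y_i$ be the median of the three block averages of $y_iL(x_i|\cdot)$. It deviates from $t_i(F)$ by $z\theta$ or more with probability at most $3(64z)^{-2}\le(32z)^{-2}$. The draws are conditionally independent, so (4) gives

$$I(F;Y)\le3N\,I(F;h_1)=3N\,\mathrm{gap}(F).$$

Level $K$ thus has sketches of size $3NK$, and the argument for (11) proves (b).

For (c), take a $\nu'$ that violates (3). After conditioning on a large bounded interval, we may assume that $\nu'$ has bounded support, still violates the inequality, and has $\mathrm{KL}(\nu'\|\nu)\le3K/2$. With $T_j\sim\nu'$, define

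$$\xi=\mathrm{sign}\sum_{j=1}^N\varepsilon_jT_j,\qquad\beta(t)=E[\varepsilon_1\xi\mid T_1=t].$$

By symmetry, $E[T_1\beta(T_1)]=E|N^{-1}\sum_j\varepsilon_jT_j|>\theta/128$. By Cauchy–Schwarz,

$$NE\beta^2=E\Big[\xi\sum_j\varepsilon_j\beta(T_j)\Big]\le\sqrt{NE\beta^2},$$

so $E\beta^2\le1/N$.

Now take $n=\lfloor NK/2\rfloor$ inputs and hypotheses $h=(T,\varepsilon_1,\dots,\varepsilon_n)$, with $L(i|h)=\varepsilon_iT$. Under the prior, $T\sim\nu$ and the signs are uniform and independent.

Given labels $y$, let $Q$ draw $T\sim\nu'$ and then independent signs with means $y_i\beta(T)$. Every margin exceeds $\theta/128$. A sign with mean $\beta$ has relative entropy at most $\beta^2$ to a uniform sign. Hence $\mathrm{KL}(Q\|P)\le3K/2+n/N\le2K$. ∎

## 4. Implications

### 4.1 Example

Let $\mathcal X=\{1,\dots,n\}$ and $L(i|w)=w_i$. We compare two priors built from independent uniform signs and standard exponential variables:

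$$\text{(i)}\ \ w_i=\varepsilon_iT_i,\qquad\qquad\text{(ii)}\ \ w_i=\varepsilon_iT.$$

They have the same one-dimensional marginals and the same covariance. The first is log-concave, so Theorem 4 applies to it for every $n$.

Under the second, fix any labeling $y$ and consider

$$Q=(1-\lambda)P+\lambda P(\cdot\mid T>t,\ \varepsilon=y),\qquad\lambda=\frac K{t+n\ln2}.$$

By convexity $\mathrm{KL}(Q\|P)\le K$. Every margin equals $\lambda(t+1)$, which tends to $K$ as $t\to\infty$. So for $\theta<K$, all $n$ inputs are $(K,\theta)$-shattered, however large $n$ is. By (F4), no learner has a guarantee in terms of $K$ and $\theta$ alone.

Exponential tails are exactly where this failure begins.

**Corollary 11** *$N(\nu,K,\theta)$ is finite for all $K,\theta>0$ if and only if $E_\nu e^{\lambda T}<\infty$ for every $\lambda>0$.*

*If $\nu(T>t)=e^{-t^\alpha}$ with $\alpha>1$, and $K\ge1\ge\theta$, then up to constants depending on $\alpha$,*

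$$N(\nu,K,\theta)\asymp\big(K^{1/\alpha}/\theta\big)^{\max\{2,\ \alpha/(\alpha-1)\}}.$$

*Proof.* Suppose all exponential moments are finite. Then

$$E_{\nu'}(T-t)_+\le\frac{K+\ln E_\nu e^{\lambda(T-t)_+}}\lambda,$$

which is small once $\lambda$ and then $t$ are large. The remaining part $\min(T,t)$ contributes at most $t/\sqrt N$ to (3).

In the other direction, suppose $\nu(T>t)\ge e^{-NK}$. The mixture $\nu'=(1-\frac1N)\nu+\frac1N\nu(\cdot\mid T>t)$ has relative entropy at most $K$. With probability at least $1-1/e$, one of its $N$ draws exceeds $t$. The left side of (3) is therefore $\Omega(t/N)$.

If $E_\nu e^{\lambda T}=\infty$, then $\nu(T>t)\ge e^{-2\lambda t}$ for arbitrarily large $t$. Taking $N=\lceil2\lambda t/K\rceil$ shows that (3) fails for arbitrarily large $N$, hence for all $N$, when $\theta$ is a small multiple of $K/\lambda$.

For the explicit tails, the entropy inequality gives $E_{\nu'}T^\alpha\le4K$. With $r=\min(\alpha,2)$,

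$$E\Big|\sum_j\varepsilon_jT_j\Big|\le E\Big(\sum_jT_j^r\Big)^{1/r}\le N^{1/r}(4K)^{1/\alpha}.$$

For $\alpha\le2$, the mixture above with $t=(NK)^{1/\alpha}$ attains this order. For $\alpha\ge2$, the law $\nu(\cdot\mid T^\alpha>K)$ attains it, by Khintchine's inequality. ∎

So even sub-Gaussian tails give worst-case complexity $K^2/\theta^2$, whereas log-concavity gives $K/\theta^2$ despite heavier tails.

### 4.2 Maximum Entropy discrimination with conjugate priors

The discriminants considered in [9, 13] have the form

$$L(x|h)=\ln\frac{p(x|\eta_+)}{p(x|\eta_-)}+b.$$

Let $p(x|\eta)=p_0(x)e^{\langle\eta,T(x)\rangle-A(\eta)}$ be an exponential family. Give $\eta_\pm$ independent proper conjugate priors, with densities proportional to $e^{\langle\chi_\pm,\eta\rangle-\gamma A(\eta)}$, $\gamma>0$. Give $b$ an independent density $e^{-V(b)}$ with $V$ convex and $\gamma$-Lipschitz. Any Laplace or logistic prior of scale at least $1/\gamma$ qualifies.

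This model is log-concave after a change of variable. Put $b'=b-A(\eta_+)+A(\eta_-)$, which has unit Jacobian. Then $L=\langle\eta_+-\eta_-,T(x)\rangle+b'$ is linear. Up to affine terms, the negative log-density of $(\eta_+,\eta_-,b')$ is

$$\sup_{|\lambda|\le\gamma}\big[(\gamma+\lambda)A(\eta_+)+(\gamma-\lambda)A(\eta_-)+\lambda b'-V^*(\lambda)\big],$$

where $V^*$ is the convex conjugate of $V$. This is a supremum of convex functions.

Theorem 5 therefore applies, with no dependence on the number of parameters beyond $\sigma$ and the relative entropy. It covers multinomials with Dirichlet priors, and Gaussians with unknown mean and covariance under the conjugate priors above. This answers the question of [13] for these models, with hard or soft margins.

### 4.3 Support vector machines and bounded votes

For the prior $\mathcal N(0,v\,\mathrm{Id})$ and $L(x|w)=\langle w,x\rangle$ with $|x|\le R$, the mean of the hard-margin MED posterior is the support vector solution $\hat w$. Here $\kappa(S)=2|\hat w|^2/v$ and $\sigma^2=vR^2$. Taking $v=\theta^2/R^2$ in (6) recovers the rate $(R^2|\hat w|^2/\theta^2+\ln(e/\delta))/m$ of [8]. Theorem 5 extends this guarantee to the Laplace priors of [21] and to the uniform prior on any convex body.

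For $|L|\le1$ and $\theta\le1$, we have $N(\nu_x,K,\theta)=O(\theta^{-2})$. Theorem 6(b) then gives the rate $(K/\theta^2+\ln(e/\delta))/m$ for the minimum relative entropy classifier proposed in [13].

## 5. Conclusion and Future Work

Margin and relative entropy control the error of an unbounded average for one of two reasons. Tails lighter than exponential suffice, at the price given by Theorem 6. Log-concavity suffices at no price beyond constants, and MED is then an optimal learner. Three questions remain.

1. Our constants are far too large for numerical use. Can they be made practical, and can the coefficient of $s(S)$ in (6) be reduced to one at the cost of a square-root term?
2. Example (ii) is a mixture of log-concave laws on rays, so Theorem 5 does not extend to all mixtures. Which latent-variable models still satisfy it?
3. Is the slicing theorem needed for the upper bounds, or is there an elementary proof of Lemma 9?
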